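# Divergence of the MS-VST Reconstruction beyond Tight Frames

Claude

*Autonomous unpublished manuscript*

**Abstract**

The MS-VST Poisson denoiser of Zhang, Fadili and Starck ends with an iterative reconstruction. Its convergence theory assumes a tight frame and pseudo-inverse synthesis, but it was reported to work for general frames and is run with the isotropic undecimated wavelet transform (IUWT). We show that this extension fails. First, we find the exact worst-case growth rate of the iterates when either assumption is dropped. We then study the IUWT denoiser itself, with the $B_3$-spline filter, periodic boundaries, coefficientwise tests at a fixed level, and the coarse band kept. With two or more scales, it sets pixels of a constant image to zero with a probability that does not vanish as the intensity grows. With sufficiently many scales, and for any intensity between two fixed positive bounds, it diverges exponentially with probability tending to one as the image grows. Both results hold in every dimension, and include the positivity projection and the soft thresholding.

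**Index Terms**

Poisson intensity estimation, multiscale variance stabilizing transform, multiresolution support, hybrid steepest descent, non-tight frames, divergence.

## I. INTRODUCTION

Let $\mathbf X=(X_i)_i$ be a $q$-dimensional image of independent counts $X_i\sim\mathcal P(\lambda_i)$. The multiscale variance stabilizing transform (MS-VST) method [1] estimates $(\lambda_i)_i$ in three steps. It stabilizes the multiscale coefficients, tests them, and iteratively builds a nonnegative image from the significant ones.

The last step is justified in [1, Theorem 3] for a tight frame with its pseudo-inverse. The authors add that in experiments it behaved equally well for general frames and inverses. Their Algorithm 1 relies on this observation, since the IUWT is not tight and is inverted by summing its bands. We ask how far the observation can be made a theorem.

### Literature overview

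The related work falls into four groups.

**1) Multiresolution support iterations:** correcting an estimate by the significant part of its residual goes back to Starck, Murtagh and Bijaoui [2]. Iterative synthesis from undecimated coefficients is discussed in [3], and the reconstruction of [1] was carried over to gamma-ray data in [4].

**2) Convergence theory:** the hybrid steepest descent (HSD) theorem [5] requires a nonexpansive map. Tightness supplies one in [1], as it does in framelet inpainting [6].

**3) Unmatched synthesis:** in tomography, replacing the adjoint by another backprojector is known to create unstable eigenvalues [7][8]. Sufficient conditions for convergence under such a mismatch are given in [9].

**4) Iterated smoothers:** repeated residual correction is known to diverge for some smoothers, including nearest-neighbor smoothers [10].

The last two groups are the closest to this work, and the principle that a negative eigenvalue destabilizes a residual iteration is theirs. That principle does not decide the behavior of the MS-VST. Here the data select the operator, and most supports of a redundant transform cannot be selected. Moreover, the positivity projection can stop an unstable mode. We know of no earlier convergence proof or counterexample for Algorithm 1 of [1].

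### This paper

Section II gives the exact worst-case growth rates for general frames and supports. It shows that neither hypothesis of [1, Theorem 3] can be relaxed to an approximate version. Section III specifies the $B_3$-spline IUWT denoiser and reduces its dynamics to a few pixels. Section IV proves that it is inconsistent as soon as there are two scales. Section V contains the main result: with enough scales, it diverges exponentially on almost all large Poisson images. Section VI discusses the scope of these results. All proofs are in the appendix.

## II. THE ITERATION FOR A GENERAL FRAME

### A. General setting

Let $\mathcal W$ be an injective analysis matrix and $\mathcal R$ a left inverse. Let $M$ be the diagonal $0/1$ matrix that selects the kept coefficients, and $P_+$ the projection onto nonnegative images. The reconstruction of [1] is

$$\mathbf d^{(k)}=\mathrm{ST}_{\beta_k}\big[M\mathcal W\mathbf X+(I-M)\mathcal W x^{(k-1)}\big],\qquad x^{(k)}=P_+\mathcal R\,\mathbf d^{(k)},\tag{1}$$

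where $\mathrm{ST}_\beta$ is soft thresholding and $x^{(k)}$ is the estimate after $k$ iterations. We fix $\bar\beta$ and allow any deterministic steps $\beta_k\in[0,\bar\beta]$. This covers the HSD step conditions and the linear schedule of [1].

Put $e^{(k)}:=x^{(k)}-\mathbf X$ and $A:=\mathcal R(I-M)\mathcal W$. Thresholding moves each coefficient by at most $\bar\beta$. Hence, with the maximum taken pixelwise,

$$e^{(k)}=\max\big(Ae^{(k-1)}+\zeta_k,\,-\mathbf X\big),\qquad \|\zeta_k\|_\infty\le\bar\beta\,\|\mathcal R\|_{\infty\to\infty}.\tag{2}$$

The smoothed gradient step of [1, (20)] also has the form (2) when its auxiliary ball constraint is omitted, as it is in the algorithms of [1].

### B. Exact worst-case growth

Let $\rho:=\|\mathcal W\|\,\|\mathcal R\|\ge1$, in Euclidean operator norms. Equality holds exactly when the frame is tight and $\mathcal R$ is its pseudo-inverse. Define the growth rate $\Gamma:=\limsup_k\|x^{(k)}\|^{1/k}$.

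**Theorem 1 (Growth beyond tight frames)** *For all $M$, $\mathbf X\ge0$ and $x^{(0)}\ge0$:*

*(i) $\Gamma\le(1+\rho)/2$;*

*(ii) if $\mathcal R$ is the pseudo-inverse, then $\Gamma\le(1+\rho)^2/(4\rho)$.*

*For every $\rho>1$, each bound is attained by some $\mathcal W,\mathcal R,M$ and $x^{(0)}$. In (i) the frame can be taken tight.*

Both rates exceed $1$ whenever $\rho>1$. However, Theorem 1 lets us choose the frame, the support and the starting point. From now on, all three are dictated by the denoiser.

## III. RECONSTRUCTION BY MS-VST+IUWT

### A. General setting

Images are defined on the torus $\mathbb Z_n^q$. Let $h$ be the $q$-fold tensor power of $[1\ 4\ 6\ 4\ 1]/16$. Put

$$h^{(0)}=\delta,\qquad h^{(j)}=h^{\uparrow j-1}\star h^{(j-1)},\qquad \psi_j=h^{(j-1)}-h^{(j)},$$

where $h^{\uparrow j}$ is $h$ dilated by $2^j$. The IUWT is $\mathcal Wx=(\psi_1\star x,\dots,\psi_J\star x,h^{(J)}\star x)$, and $\mathcal R$ sums the bands.

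The stabilized coefficients of [1] are

$$d_j=T_{j-1}(h^{(j-1)}\star\mathbf X)-T_j(h^{(j)}\star\mathbf X),\qquad T_j(a)=\mathrm{sgn}(a+c^{(j)})\,|a+c^{(j)}|^{1/2}.$$

Here $c^{(0)}=3/8$, and the values of the other offsets play no role. An index $(j,i)$, $1\le j\le J$, is *insignificant* if $|d_j[i]|<z_\alpha\sigma_j$, where $\sigma_j=\|\psi_j\|_2/2$ and $z_\alpha$ is the two-sided normal quantile of a fixed level $\alpha\in(0,1)$.

The matrix $M$ keeps the significant details and the coarse band. The treatment of the coarse band is not spelled out in [1]. We keep it because otherwise nothing would constrain the total flux. The other reading is considered in Section V-C.

The starting point is the bias-corrected direct inverse of [1, Algorithm 1]:

$$x^{(0)}[i]=P_+\Big[\big(\sqrt{X_i+3/8}-Z[i]\big)^2-\tfrac18\Big],\qquad Z[i]:=\sum_{j:\,(j,i)\text{ insignificant}}d_j[i].\tag{3}$$

As in [1], the error is measured by

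$$\mathrm{NMISE}_k:=n^{-q}\sum_i\mathbb E\big[(x^{(k)}[i]-\lambda_i)^2\big]/\lambda_i .$$

The raw counts have NMISE equal to $1$. Since $Z$ is bounded, $|e^{(0)}[i]|\le C\sqrt{X_i+1}$. So $\mathrm{NMISE}_0$ is bounded over constant intensities $t\ge1$.

The transfer functions $\hat\psi_j$ are nonnegative and sum to at most $1$. By the Cauchy–Schwarz inequality,

$$\|A\|\le\sqrt J.\tag{4}$$

Thus a single scale amplifies nothing. For $J=1$ and constant intensity $t\ge1$, (2) gives $\mathrm{NMISE}_k=O(1+k^2/t)$.

Unless stated otherwise, constants may depend on $q,J,\alpha$ and $\bar\beta$.

### B. Local dynamics

Let $\mathcal N$ be a finite set of indices $(j,i)$ with $i\in\mathbb Z^q$, and let $S$ be the set of its pixels. We say that $\mathbf X$ *displays* $\mathcal N$ if, among the indices with pixel in $S+[-2^{J+1},2^{J+1}]^q$, the insignificant ones are exactly those of $\mathcal N$. This depends only on the counts in a finite cube, which we embed in the torus for $n$ large.

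**Lemma 1 (Isolation)** *If $\mathbf X$ displays $\mathcal N$, the errors restricted to $S$ satisfy*

$$e^{(k)}=\max\big(e^{(k-1)}-Be^{(k-1)}+\xi_k,\,-\mathbf X\big),\qquad\|\xi_k\|_\infty\le C,\tag{5}$$

*where $C$ does not depend on $\mathbf X$, $n$ or $k$, and*

$$B[i,i']:=\delta[i-i']-\sum_{j:\,(j,i)\in\mathcal N}\psi_j[i-i'],\qquad i,i'\in S.$$

We also need to know which sets can be displayed. Call $\mathcal N$ *free* if the functions $\psi_j[\cdot-i]$, $(j,i)\in\mathcal N$, are linearly independent and their span contains no $\psi_j[\cdot-i]$ with $(j,i)\notin\mathcal N$, $j\le J$. This definition and the next lemma apply on $\mathbb Z^q$ and on the torus.

**Lemma 2 (Realization)** *Let $\mathcal N$ be free, and let $\mathcal E$ be a finite set of other indices.*

*(i) There is a real image $y_0$ such that $(\psi_j\star y_0)[i]$ is zero on $\mathcal N$ and nonzero on $\mathcal E$.*

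*(ii) Let numbers $w_{j,i}$ with $|w_{j,i}|<z_\alpha\sigma_j$ be given on $\mathcal N$. There is a real image $y$ such that, for all large $t$, the counts $\mathbf X=\lfloor t+2\sqrt t\,y\rfloor$ make $\mathcal N$ insignificant and $\mathcal E$ significant. At each pixel whose indices all lie in $\mathcal N\cup\mathcal E$,*

$$e^{(0)}[i]=-2\sqrt t\sum_{j:\,(j,i)\in\mathcal N}w_{j,i}+O(1).$$

## IV. FAILURE WITH TWO SCALES

### A. Heuristics

Let $u=(1,0,\dots,0)$ and consider four insignificant coefficients:

$$\mathcal N_4:=\{(1,-u),\,(1,0),\,(1,u),\,(2,0)\},\qquad S=\{-u,0,u\}.$$

The residual is then smoothed by $h^{(1)}$ at $\pm u$ and by $h^{(2)}$ at $0$. In one dimension the central taps of $h^{(2)}$ are $[40\ 44\ 40]/256$. Therefore

$$B=DG,\qquad G=\begin{pmatrix}30&20&5\\20&22&20\\5&20&30\end{pmatrix},\qquad D=\mathrm{diag}\Big(\frac{\kappa}5,\,2\kappa',\,\frac{\kappa}5\Big),\tag{6}$$

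with $\kappa=(3/8)^{q-1}/16$ and $\kappa'=(11/64)^{q-1}/256$.

Since $\det G=-750$, the recursion (5) is a perturbed projected gradient descent on an indefinite quadratic form. The data sit at a saddle point. The iterates should leave it and move until the positivity constraint stops them.

### B. Rigorous statement

Suppose that $\lambda_i=t\Lambda_i$. Given a constant $C$, let $E_t$ be the following event: for every $k\ge C\log t$, the triple $(x^{(k)}[-u],x^{(k)}[0],x^{(k)}[u])/t$ has an entry exactly equal to zero, and lies within $1/100$ of

$$(11/7,\ 0,\ 11/7)\qquad\text{or}\qquad(0,\ 31/11,\ 0).$$

**Theorem 2 (Inconsistency)** *Let $q\ge1$ and $J\ge2$. There are $n_0$, $C$ and $p>0$ such that, for $n\ge n_0$, the denoiser of Section III-A satisfies:*

*(i) If $\Lambda\equiv1$, then $\liminf_{t\to\infty}\Pr(E_t)\ge p$. For large $t$ and all $k\ge C\log t$,*

$$\mathrm{NMISE}_k\ge pt/4.$$

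*(ii) There are profiles $\Lambda$ arbitrarily close to $1$ for which $\liminf_{t\to\infty}\Pr(E_t)\ge1-5\alpha$.*

Thus $O(\log t)$ iterations raise the NMISE of a flat image from order $1$ to at least order $t$. By the remark after (4), this cannot happen with $J=1$.

## V. EXPONENTIAL DIVERGENCE

### A. Heuristics

In Section IV the unstable mode changes sign, so the projection halts it. Suppose instead that $B$ has a negative eigenvalue with a *nonnegative* left eigenvector $\ell$. The projection can only increase $\langle\ell,e^{(k)}\rangle$, so it cannot stop the growth.

We obtain such an eigenvector from a nonnegative image that has a negative wavelet coefficient at every pixel of its support, including its brightest pixel. We make this image sparse enough for Lemma 2 to apply.

### B. Main result

**Proposition 1 (A sparse image with negative coefficients)** *For each $q$ there is an image $v\ge0$ on $\mathbb Z^q$, with finite nonempty support $S_0$, such that:*

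*(i) every $i\in S_0$ has a scale $j(i)\ge1$ with $(\psi_{j(i)}\star v)[i]\le-1$;*

*(ii) for every $J$, every set of indices with pixels in $S_0$ is free.*

**Theorem 3 (Divergence on almost all large images)** *For each $q\ge1$ there are $J_0$ and $\gamma>0$, depending only on $q$, with the following property. Let $J\ge J_0$, $\alpha\in(0,1)$ and $0<\lambda_-\le\lambda_+<\infty$. There are $n_0$ and $c>0$ such that, for all $n\ge n_0$ and all intensities with values in $[\lambda_-,\lambda_+]$, the denoiser of Section III-A satisfies*

$$\Pr\Big(\max_i\big(x^{(k)}[i]-\lambda_i\big)\ge(1+\gamma)^k\ \text{ for all }k\ge0\Big)\ge1-e^{-cn^q},$$

*and $\mathrm{NMISE}_k\ge c\,(1+\gamma)^{2k}$ for all $k$.*

In [1] the ball constraint is dropped on the grounds that a large enough ball is never reached. On the event of Theorem 3, the iterates leave every ball.

Damping does not help. Replace $A$ in (2) by $(1-\omega)I+\omega A$, with $0<\omega\le1$. The errors at fully significant pixels remain bounded, so Lemma 1 holds with $\omega B$ in place of $B$. The same proof then gives the rate $1+\omega\gamma$.

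### C. Leaving the coarse band unconstrained

If $M$ keeps only the significant details, divergence already occurs on an $8\times8$ image.

**Theorem 4 (Unconstrained coarse band)** *Let $q\ge2$, $J\ge3$ and $n=2^J$, and remove the coarse band from $M$. There is a count image for which $x^{(k)}[i]$ grows exponentially at every pixel $i\ne0$. Consequently $\mathrm{NMISE}_k$ grows exponentially for every positive intensity.*

## VI. DISCUSSION AND CONCLUSION

The results limit the extension of [1, Theorem 3] in three ways.

- For general frames, every $\rho>1$ permits exponential growth, at the exact rates of Theorem 1.
- For the IUWT, two scales suffice to make the iterated estimate inconsistent.
- With many scales, unstable supports are produced by the tests themselves on almost all large Poisson images.

These results do not contradict the experiments of [1], which use at most twenty iterations. The instability is slow: for $q=1$, the unstable mode of (6) grows by a factor of about $1.0048$ per iteration. We have not estimated $J_0$, $p$ or $c$, and our construction makes $J_0$ large and $p,c$ very small. What is ruled out is a convergence guarantee. In the settings of Theorems 2–4, the number of iterations has to be treated as a regularization parameter.

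A standard remedy is to synthesize the residual with the adjoint, as in projected Landweber methods [11]. For the IUWT we have $\|\mathcal W\|\le1$, so the map

$$x\mapsto P_+\big[x-\mathcal W^TM\mathcal W(x-\mathbf X)\big]$$

is nonexpansive. Its fixed points are exactly the nonnegative images that reproduce the kept coefficients.

Two questions remain open. The worst IUWT growth rate lies between $1+\gamma$ and $\sqrt J$ for $J\ge J_0$, and we do not know its order. We have also not decided the behavior of the 7/9 filter bank used in [1].

## APPENDIX

### A. Proof of Theorem 1

*Upper bounds.* The map $\Phi(x):=P_+[\mathbf X+A(x-\mathbf X)]$ fixes $\mathbf X$, and by (2) the iterates follow $\Phi$ up to bounded errors. It therefore suffices to bound the Lipschitz constant of $\Phi$ in some norm.

For (i), write $A=\frac12\big(I+\mathcal R(I-2M)\mathcal W\big)$. Since $I-2M$ is orthogonal, $\|A\|\le(1+\rho)/2$.

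For (ii), put $K:=(1+\rho)/(2\sqrt\rho)$. Let $E$ be positive definite and self-adjoint for some inner product, with condition number $\rho$. The Kantorovich inequality [12] states that $\langle Eb,b\rangle\langle E^{-1}b,b\rangle\le K^2\langle b,b\rangle^2$.

If $\langle b,b\rangle\le\langle b,a\rangle$, then $\langle b,b\rangle\le\langle E^{-1}b,b\rangle^{1/2}\langle Ea,a\rangle^{1/2}$. Combining the two inequalities gives

$$\langle Eb,b\rangle^{1/2}\le K\langle Ea,a\rangle^{1/2}.\tag{7}$$

Let $H:=\mathcal W^T\mathcal W$, which has condition number $\rho^2$, and let $\|a\|_*^2:=a^TH^{1/2}a$.

The projection $P_+$ is firmly nonexpansive for the Euclidean product. So (7), with $E=H^{1/2}$, shows that it is $K$-Lipschitz for $\|\cdot\|_*$.

The matrix $A=H^{-1}\mathcal W^T(I-M)\mathcal W$ is self-adjoint for the product $a^THb$, with spectrum in $[0,1]$. So (7) for this product, with $b=Aa$ and $E=H^{-1/2}$, shows that $A$ is also $K$-Lipschitz for $\|\cdot\|_*$. Hence $\Phi$ is $K^2$-Lipschitz.

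*Sharpness.* Let $0<s<1$ and $M=\mathrm{diag}(0,1)$.

For (i), take one pixel, $\mathcal W=(1,s)^T$ and $\mathcal R=(1,-s)/(1-s^2)$. Then $\rho=(1+s^2)/(1-s^2)$ and $A=1/(1-s^2)=(1+\rho)/2$. A large $x^{(0)}$ grows at this rate.

For (ii), take $\mathcal W=\begin{pmatrix}1&s\\s&1\end{pmatrix}$, so that $\rho=(1+s)/(1-s)$. We have $A(a,0)^T=a(1,-s)^T/(1-s^2)$. Start from $(a,0)^T$ with $a$ large. The second coordinate is projected to zero at every step, and the first grows at the rate $1/(1-s^2)=(1+\rho)^2/(4\rho)$. ∎

### B. Proofs of Lemmas 1 and 2

*Lemma 1.* Since the coarse band is kept, $(Ae)[i]$ is the sum of $(\psi_j\star e)[i]$ over the insignificant scales at $i$.

At a pixel with no insignificant scale, (3) gives $e^{(0)}[i]=1/4$, and (2) gives $|e^{(k)}[i]|\le(J+1)\bar\beta$ for $k\ge1$. Each $\psi_j$ has $\ell^1$ norm at most $2$ and is supported in $[-2^{J+1},2^{J+1}]^q$. Hence the pixels outside $S$ make a bounded contribution to $Ae^{(k-1)}$ on $S$. We absorb it into $\xi_k$. ∎

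*Lemma 2.* Work on a finite window that contains the supports of all the filters involved. Consider the space of images whose coefficients vanish on $\mathcal N$. By freeness, no coefficient indexed by $\mathcal E$ vanishes identically on it. A real vector space is not a finite union of proper subspaces, which proves (i).

By linear independence, some $y_1$ has the coefficients $w_{j,i}$ on $\mathcal N$. Put $y=y_1+Ly_0$, with $L$ so large that $|(\psi_j\star y)[i]|>z_\alpha\sigma_j$ on $\mathcal E$. For the stated counts,

$$T_j(h^{(j)}\star\mathbf X)=\sqrt t+h^{(j)}\star y+O(t^{-1/2}).$$

Hence $d_j=\psi_j\star y+O(t^{-1/2})$. Together with (3), this proves (ii). ∎

### C. Proof of Theorem 2

We first check that $\mathcal N_4$ is free. An element of its span has the form $a\star\psi_1+b\psi_2$, with $a$ supported in $\{-u,0,u\}$. The support of $\psi_j$ has bounding box $[-2^{j+1}+2,\,2^{j+1}-2]^q$.

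- If $b\ne0$, the bounding box of the element is $[-6,6]^q$. This matches only the index $(2,0)$.
- If $b=0$ and $a\neq0$, its width in the first coordinate is $4$ plus the width of $a$, so at most $6$. This matches an index only when $j=1$ and $a$ has a single nonzero entry.

In both cases the element is nonzero, which also gives independence.

**Lemma 3** *There are $\delta_0>0$, $C$ and a nonzero $\ell\in\mathbb R^3$ such that the following holds for large $t$. If $\mathbf X$ displays $\mathcal N_4$ and, on $S$,*

$$\|\mathbf X/t-1\|_\infty\le\delta_0,\qquad\|e^{(0)}\|_\infty\le t^{2/3},\qquad|\langle\ell,e^{(0)}\rangle|\ge t^{1/3},\tag{8}$$

*then $E_t$ occurs.*

*Proof:* The leading $2\times2$ block of $G$ is positive definite and $\det G<0$. The matrix $B$ is similar to $D^{1/2}GD^{1/2}$, and it has positive entries with row sums below $1$. So it has two eigenvalues in $(0,1)$ and one eigenvalue $-\gamma_1<0$. Let $r$ and $\ell$ be right and left eigenvectors for $-\gamma_1$, with $\|r\|_\infty=1$ and $\langle\ell,r\rangle=1$.

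*The limiting map.* Let $\Psi(z):=\max(z-Bz,-1)$ and $Q(z):=z^TGz$. Take $z\ge-1$ and put $a=\Psi(z)-z$. The projection inequality in the metric $D^{-1}$ gives $a^TGz\le-a^TD^{-1}a$. The eigenvalue bound gives $a^TGa\le a^TD^{-1}a$. Hence

$$Q(\Psi(z))\le Q(z)-a^TD^{-1}a.$$

Since $G$ has positive entries, $Q$ is coercive on $\{z\ge-1\}$. Every orbit in this set is therefore bounded, and its limit points are fixed points of $\Psi$.

A point $z\ge-1$ is fixed when $Gz\ge0$, with $(Gz)_m=0$ whenever $z_m>-1$. Up to reflection, the possibilities are:

| Coordinates equal to $-1$ | Candidate | Check |
|---|---|---|
| none | $0$ | fixed, $Q=0$ |
| 2 | $z_+=(\frac47,-1,\frac47)$ | $(Gz)_2=\frac67>0$, fixed |
| 1, 3 | $z_-=(-1,\frac{20}{11},-1)$ | $(Gz)_1=(Gz)_3=\frac{15}{11}>0$, fixed |
| 1 | $(-1,\frac{25}{13},-\frac{29}{26})$ | infeasible |
| 1, 2 | $(-1,-1,\frac56)$ | $(Gz)_1<0$ |
| 1, 2, 3 | $(-1,-1,-1)$ | $Gz<0$ |

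Near $z_\pm$ the projection is strictly active on the listed coordinates, so $\Psi$ is affine there. The block of $B$ on the other coordinates is $\kappa\begin{pmatrix}6&1\\1&6\end{pmatrix}$ or $44\kappa'$, with eigenvalues in $(0,1)$. Thus $\Psi$ is a strict contraction, in suitable norms, on arbitrarily small balls $U_\pm$ centered at $z_\pm$. Choose these balls within distance $1/100$ of their centers, and so small that the projection is active on them with a uniform margin.

Every orbit that starts with $Q<0$ enters the interior of $U_+\cup U_-$ and stays there. The compact set $\mathcal K:=\{\theta r:\ 1/5\le|\theta|\le3/5\}$ lies in $\{z\ge-1,\ Q<0\}$. So for some $k_2$, the set $\Psi^{k_2}(\mathcal K)$ lies in that interior.

*Escape from the saddle.* Take $\delta_0\le1/4$. While $\|e^{(k-1)}\|_\infty\le t/4$, the first argument of the maximum in (5) has norm at most $t/2+O(1)$, and the projection is inactive.

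During this phase the two stable components remain $O(t^{2/3})$. The unstable component $s_k=\langle\ell,e^{(k)}\rangle$ satisfies

$$|s_k|\ge(1+\gamma_1)|s_{k-1}|-O(1)\ge(1+\gamma_1/2)|s_{k-1}|.$$

Hence the norm first exceeds $t/4$ at a time $k_1=O(\log t)$. At that time $e^{(k_1)}/t$ is within $o(1)$ of $\mathcal K$.

*Capture.* By (5), $z^{(k)}:=e^{(k)}/t$ satisfies $z^{(k)}=\Psi(z^{(k-1)})+O(\delta_0+1/t)$. The map $\Psi$ is Lipschitz. So for small $\delta_0$ and large $t$, the point $z^{(k_1+k_2)}$ lies in $U_+\cup U_-$.

By strict contraction the sequence stays in the ball it has entered. By the uniform margin, the projection in (5) is active at all later steps, and the corresponding pixels are exactly zero. Finally, $1+z_+$ and $1+z_-$ are the two triples in the definition of $E_t$. ∎

We now prove the theorem. Let $\mathcal E$ consist of the indices that must be significant for $\mathcal N_4$ to be displayed. Take $y_0$ from Lemma 2(i), extended by zero, and let $\Lambda=1+\eta y_0$. Here $\eta\ge0$ is so small that $\|\Lambda-1\|_\infty\le\delta_0/2$.

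On the finite window involved, $(\mathbf X-t\Lambda)/(2\sqrt t)$ converges in law to $\sqrt\Lambda\,g$, where the $g_i$ are independent centered Gaussians of variance $1/4$. For $(j,i)\in\mathcal N_4$ we have $(h^{(j-1)}\star\Lambda)[i]=(h^{(j)}\star\Lambda)[i]$. So, jointly,

$$d_j[i]\ \xrightarrow{\mathcal D}\ \frac{(\psi_j\star(\sqrt\Lambda\,g))[i]}{\sqrt{(h^{(j)}\star\Lambda)[i]}}.\tag{9}$$

By linear independence, this four-dimensional Gaussian is nondegenerate. On the event that $\mathcal N_4$ is displayed, (3) shows that $e^{(0)}=O_P(\sqrt t)$ on $S$. It also shows that $\langle\ell,e^{(0)}\rangle/\sqrt t$ equals a fixed nonzero linear form in these four coefficients, up to $o_P(1)$. The limit law of that form has no atom. Hence the probability that $\mathcal N_4$ is displayed while (8) fails tends to zero.

For (i), take $\eta=0$. Then (9) holds jointly on $\mathcal N_4\cup\mathcal E$. The set of $g$ that satisfy all the required threshold inequalities strictly is open, and it contains a large multiple of $y_0$. Its Gaussian measure $p$ is therefore positive, and Lemma 3 gives $\liminf\Pr(E_t)\ge p$.

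By translation invariance, each pixel of $x^{(k)}$ is zero with probability at least $\Pr(E_t)/3$ when $k\ge C\log t$. A zero pixel has normalized squared error $t$, which gives the NMISE bound.

For (ii), take $\eta>0$. On $\mathcal E$ the coefficients $d_j[i]$ have order $\sqrt t$, so they are significant with probability tending to one. The variances in (9) are $\sigma_j^2(1+O(\eta))$. Thus all four indices of $\mathcal N_4$ are insignificant with limiting probability at least $1-4\alpha-O(\eta)$. This exceeds $1-5\alpha$ for small $\eta$. ∎

### D. Proof of Proposition 1

Let $\varphi$ be the centered cubic B-spline, and put $\varphi_j(s)=2^{-j}\varphi(2^{-j}s)$ for $j\in\mathbb Z$. Let $\Phi_j$ be the $q$-fold tensor power of $\varphi_j$.

Say that a bounded continuous function $F$ *rises* at $x$ if $((\Phi_j-\Phi_{j-1})\star F)(x)>0$ for some $j\in\mathbb Z$. We use two facts.

- As $j\to-\infty$, $\Phi_j\star F(x)\to F(x)$. So $F$ rises at $x$ whenever $\Phi_j\star F(x)>F(x)$ for some $j$.
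- If $F$ rises at every point of a compact set, then finitely many scales suffice there, with a uniform positive margin.

*Step 1: a periodic function that rises everywhere.* With $\theta=2\pi s$, define

$$w(s):=\frac1\pi+(\cos\theta+6\cos3\theta)\,\mathbf 1\{\cos\theta>0\}.$$

This function is continuous. It has mean zero, because $\int_{-\pi/2}^{\pi/2}(\cos\theta+6\cos3\theta)\,d\theta=-2$. Let $f$ be a $1$-periodic solution of $f''=w$.

Where $\cos\theta\le0$ we have $w=1/\pi$. So $f$ is strictly convex near $s$, and it rises there by the first fact.

For the other points, note that the odd harmonics of $w$ sum to

$$\tfrac12\big(w(s)-w(s+\tfrac12)\big)=\tfrac12(\cos\theta+6\cos3\theta).$$

Convolution with $\varphi_0$ removes all nonconstant harmonics. Convolution with $\varphi_{-1}$ removes the nonconstant even ones, and multiplies an odd harmonic $k$ by $(2/(\pi k))^4$. Therefore

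$$((\varphi_0-\varphi_{-1})\star f)(s)=\frac{2}{\pi^6}\Big(\cos\theta+\frac2{243}\cos3\theta\Big).$$

This is positive when $\cos\theta>0$, since $|\cos3\theta|\le3|\cos\theta|$.

Thus $f$ rises everywhere. After a positive scaling and the addition of a constant, we may assume $1\le f\le2$. Fix a finite set of scales that works at all points, with margin $\mu>0$.

*Step 2: compact support.* For $L=2^l$, put $F(x):=f(x_1)\,\Phi_0(x/L)$. Let $3\eta>0$ be the minimum of $\Phi_0\star\Phi_0$ on $[-2,2]^q$. Let $x$ lie in the support $[-2L,2L]^q$ of $F$.

If $\Phi_0(x/L)\le\eta$, then $F(x)\le2\eta<3\eta\le\Phi_l\star F(x)$, so $F$ rises at $x$. Otherwise, for one of the scales fixed in Step 1,

$$((\Phi_j-\Phi_{j-1})\star F)(x)=\Phi_0(x/L)\,((\varphi_j-\varphi_{j-1})\star f)(x_1)+O(1/L)\ge\eta\mu-O(1/L).$$

Fix $L$ large. Then $F$ rises on its whole support, with a finite set $\mathcal J$ of scales and a uniform margin.

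*Step 3: sampling.* Let $b$ be a large integer, and let $m$ be the power of $3$ in $[6b,18b)$. Put $v[i]=m^qF(2^{-b}i)$ for $i\in m\mathbb Z^q$, and $v[i]=0$ elsewhere.

Uniform convergence of spline subdivision [13] gives $\sup_i|2^{jq}h^{(j)}[i]-\Phi_0(2^{-j}i)|\to0$ as $j\to\infty$. Since $m2^{-b}\to0$, Riemann sums yield

$$(h^{(b+j)}\star v)[i]=(\Phi_j\star F)(2^{-b}i)+o(1)\qquad(b\to\infty),$$

uniformly in $i$, for each fixed $j$. So for large $b$, every $i$ in the support $S_0$ of $v$ has some $j\in\mathcal J$ with $(\psi_{b+j}\star v)[i]<0$. Multiplying $v$ by a constant gives (i).

*Step 4: freeness.* Let $\Delta$ be the tensor power of $[1\ {-4}\ 6\ {-4}\ 1]$. The identity $(z^{-1}-2+z)(z^{-1}+2+z)=z^{-2}-2+z^2$ gives

$$\Delta\star h^{(j)}=16^{-jq}\Delta^{\uparrow j}.$$

So $\Delta\star\psi_j$ is supported on two grids of $5^q$ points that share the origin. In particular it has fewer than $2\cdot5^q$ nonzero entries. They all lie in $\Sigma:=\{0,\pm1,\pm2,\pm4,\pm8,\dots\}^q$.

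We claim that the sets $i+\Sigma$, $i\in S_0$, are pairwise disjoint for large $b$. Otherwise, some nonzero coordinate of a difference of two points of $S_0$ is a sum of at most two signed powers of $2$. It is a multiple of $m$, so it has the form $\pm2^a(2^c\pm1)$ with $c\ge1$ and $m\mid 4^c-1$. The order of $4$ modulo $m$ is $m/3$, whence $c\ge m/3\ge2b$. This coordinate is then at least $4^b-1$ in modulus. That is impossible, since $S_0$ has diameter $O(2^b)$.

Next, if $a\ne0$ is finitely supported, then $\Delta\star a$ has at least $5^q$ nonzero entries. Indeed, $\Delta\star a\ne0$, and its restriction to each axis-parallel line annihilates cubic polynomials. A nonzero line therefore contains at least five nonzero entries. They lie in five distinct transverse hyperplanes, and induction on $q$ gives the bound.

Now let $\mathcal N$ have its pixels in $S_0$. Write an element of its span as $\sum_{i}a_i$, where $a_i$ is a combination of the $\psi_j[\cdot-i]$ with $(j,i)\in\mathcal N$. The functions $\Delta\star a_i$ have disjoint supports, and the $\psi_j$ have distinct support radii. This proves linear independence.

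Suppose that $\sum_ia_i=\psi_j[\cdot-i']$. Counting nonzero entries after convolution with $\Delta$ shows that exactly one $a_i$ is nonzero. This finitely supported function is symmetric about both $i$ and $i'$, so $i=i'$. The independence of $\psi_1,\dots,\psi_J$ then gives $(j,i')\in\mathcal N$. ∎

### E. Proof of Theorem 3

The next lemma is a minimality argument from the theory of semimonotone matrices [14][15]. We include its proof. Inequalities between vectors are entrywise.

**Lemma 4** *Let $V$ be a square matrix with $Vv<0$ for some $v\ge0$. Then some principal submatrix of $V$ has a negative eigenvalue with a nonnegative left eigenvector.*

*Proof:* Replace $V$ by a smallest principal submatrix that satisfies the hypothesis. The corresponding $v$ is strictly positive, since otherwise we could restrict to its support.

Suppose that $Va\ge0$ and that $a$ has a positive entry. Put $s=\min_{a_i>0}v_i/a_i$. Then $v-sa$ is nonnegative, has a zero entry, and satisfies $V(v-sa)<0$. Restricting to its support contradicts minimality. Hence $Va\ge0$ implies $a\le0$.

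It follows that $V$ is invertible and that $-V^{-1}$ has nonnegative entries. By the Perron–Frobenius theorem, $-V^{-1}$ has a nonnegative left eigenvector for its spectral radius, which is positive. ∎

Take $v$, $S_0$ and $j(\cdot)$ from Proposition 1. Put $\gamma:=1/(4\|v\|_\infty)$, and choose $J_0\ge\max(2,\max_ij(i))$ with $2^{-J_0q}\|v\|_1\le1/2$. For $J\ge J_0$, define

$$B_0[i,i']:=\psi_{j(i)}[i-i']+h^{(J)}[i-i'],\qquad i,i'\in S_0.$$

The filter $h^{(J)}$ is a convolution of a box average of side $2^J$ with a probability vector, so $h^{(J)}\le2^{-Jq}$. Hence $(B_0+\gamma I)v\le-1+\frac12+\frac14<0$.

Apply Lemma 4 to $B_0+\gamma I$. It gives a nonempty $S\subset S_0$, a number $\gamma'>\gamma$ and a probability vector $\ell$ on $S$ such that

$$\ell^TB=-\gamma'\ell^T,$$

where $B$ is the restriction of $B_0$ to $S$.

Let $\mathcal N:=\{(j,i):\ i\in S,\ 1\le j\le J,\ j\ne j(i)\}$. Since $\delta=\sum_{j\le J}\psi_j+h^{(J)}$, the matrix of Lemma 1 for $\mathcal N$ is exactly $B$. By Proposition 1(ii), $\mathcal N$ is free.

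Apply Lemma 2(ii) with all $w_{j,i}=-\eta$, where $0<\eta<z_\alpha\min_j\sigma_j$. For large $t$ we obtain a finite block of counts that displays $\mathcal N$. For this block, $s_k:=\langle\ell,e^{(k)}\rangle$ starts at

$$s_0=2(J-1)\eta\sqrt t+O(1).$$

Because $\ell\ge0$, the maximum in (5) can only increase $s_k$. So $s_k\ge(1+\gamma')s_{k-1}-C$, with $C$ independent of $t$, and therefore

$$s_k\ge(1+\gamma')^k\,(s_0-C/\gamma').$$

Fix $t$ with $s_0-C/\gamma'\ge1+\lambda_+$. Since $x^{(k)}\ge e^{(k)}$, for every $k$ some pixel $i\in S$ satisfies

$$x^{(k)}[i]-\lambda_i\ge(1+\lambda_+)(1+\gamma)^k-\lambda_+\ge(1+\gamma)^k.$$

This holds whatever the counts outside the block are.

The block is now a fixed array of nonnegative integers on a cube of some side $n_0$. At any position it occurs with probability at least some $p_0>0$, uniformly over intensities in $[\lambda_-,\lambda_+]$. The torus contains $\lfloor n/n_0\rfloor^q\ge(n/(2n_0))^q$ disjoint such cubes, and their counts are independent.

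The probability that the block occurs in none of them is at most $\exp\big(-p_0(n/(2n_0))^q\big)$. Summing the expected errors over the cubes gives

$$\mathrm{NMISE}_k\ge p_0\,(2n_0)^{-q}\,\lambda_+^{-1}\,(1+\gamma)^{2k}.\qquad∎$$

### F. Proof of Theorem 4

Let $\mathcal N:=\{(j,0):1\le j\le J\}\cup\{(1,u),(1,-u)\}$ and $S=\{-u,0,u\}$.

*Freeness on the torus.* We use the discrete Fourier transform, with frequencies $\nu\in\mathbb Z_n^q$. The transform of $h^{(j)}$ vanishes exactly when some $\nu_m$ is a nonzero multiple of $n/2^j$.

So on a hyperplane $\nu_m=n/2^j$ we have $\hat\psi_l=0$ for $l>j$, while $\hat\psi_j\ne0$ at the points whose other coordinates lie in $\{0,1\}$. On $\nu_m=n/2$ we have $\hat\psi_1=1$.

Consider a relation

$$a\star\psi_1+\sum_{l=2}^Jb_l\psi_l=\chi\,\psi_j[\cdot-i],\qquad\chi\in\{0,1\},$$

with $a$ supported in $S$.

- If $\chi=0$, restriction to $\nu_2=n/2,\,n/4,\dots$ gives $a=0$ and then $b_l=0$ for all $l$. This is independence.
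- If $\chi=1$ and $j\ge2$, the same restrictions give $a=0$ and $b_l=0$ for $l<j$. Restriction to $\nu_m=n/2^j$ then shows that all coordinates of $i$ except the $m$-th vanish. Taking $m=1$ and $m=2$ gives $i=0$.
- If $\chi=1$ and $j=1$, restriction to $\nu_1=n/2$ shows that $i$ is a multiple of $u$. Restriction to $\nu_2=n/2$ then gives $i\in S$.

Hence $\mathcal N$ is free. Apply Lemma 2(ii) with $\mathcal E$ the set of all other indices, $w_{j,0}=0$ and $w_{1,\pm u}=-\eta$ for a small $\eta>0$. We obtain counts whose insignificant set is $\mathcal N$, with

$$e^{(0)}=2\eta\sqrt t\,\mathbf 1_{\{\pm u\}}+O(1).$$

*Dynamics.* Since $n=2^J$, the image $h^{(J)}\star e$ is constant and equal to the mean $\bar e$. With the coarse band removed from $M$,

$$(Ae)[0]=e[0],\qquad(Ae)[\pm u]=\bar e+(\psi_1\star e)[\pm u],\qquad(Ae)[i]=\bar e\quad(i\notin S).$$

Consider the images equal to $0$ at the origin, to $a+b$ at $\pm u$, and to $a$ elsewhere. On them $A$ acts by

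$$\begin{pmatrix}a\\b\end{pmatrix}\mapsto V\begin{pmatrix}a\\b\end{pmatrix},\qquad V=\begin{pmatrix}1-n^{-q}&2n^{-q}\\4\kappa&1-7\kappa\end{pmatrix}.$$

The matrix $V$ has positive entries, and $\det(I-V)=-\kappa n^{-q}<0$. So its Perron root $\mu$ exceeds $1$.

The range of $A$ lies in the four-dimensional space of images that are constant off $S$. There $A$ has the two eigenvalues of $V$, the eigenvalue $1-5\kappa$ of the odd mode, and the eigenvalue $1$. Hence $\|A^k\|\le C\mu^k$. Also $A^k\mathbf 1_{\{\pm u\}}\ge c\mu^k$ off the origin for $k\ge1$, with $c>0$.

At the origin, $(Ae)[0]=e[0]\ge-X_0$. The projection there can only reduce $|\zeta_k[0]|$, so we absorb it into $\zeta_k$. As long as no other pixel has been projected, the value before projection at step $k$ is

$$2\eta\sqrt t\,A^k\mathbf 1_{\{\pm u\}}+O(\mu^k),$$

with a constant independent of $t$ and $k$. For large $t$ this is at least $\mu^k$ off the origin. By induction no other pixel is ever projected, and $x^{(k)}[i]\ge\mu^k$ for all $i\ne0$ and $k\ge1$.

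This count image has positive probability under every positive intensity, which gives the claim on the NMISE. ∎
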